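\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{geometry}
\usepackage{times}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Advance versus Spot Selling in Queueing Systems:\\ One Short Proof of Both Revenue Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the comparison of advance and spot selling by Liu and Zhan, set in an unobservable M/M/1 queue with a single price, scarce capacity and uniformly distributed waiting costs. Their theorem says that advance selling earns at least as much as spot selling when only the valuation is uncertain, and that the ranking reverses when only the capacity is uncertain. We derive both statements from one application of Jensen's inequality, conditioned on the states that generate revenue. The proof treats two-point, continuous and all other bounded distributions together, and it computes neither optimal revenue. It also recovers the strictness and equality conditions of the two-point models, and shows that both rankings are strict for continuous distributions.
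\end{abstract}

\section{Introduction}

A congested service can sell admission before customers know the conditions of their visit, or after. The first practice is advance selling and the second is spot selling. Liu and Zhan \cite{LZ} compare the two for a seller who commits to one price. They distinguish \emph{uncertain valuation}, where the worth of the service is random, from \emph{uncertain capacity}, where the service rate is random.

Their theorem consists of four propositions, one for each source of uncertainty under two-point and under continuous distributions. The two-point proofs first solve both pricing problems, with cases according to which states have sales or balking. The continuous proofs use two further arguments, one of which has a gap (see Section~\ref{sec:cap}).

One observation replaces all four proofs. In the states where they are positive, spot revenue is concave in the valuation and linear in the capacity, whereas advance revenue is affine in the valuation and concave in the capacity. Without uncertainty, each strategy can copy the other. So let the affine strategy copy the concave one \emph{at the average of the states in which the concave one earns something}. It then earns at least as much over those states, and it cannot lose money in the rest.

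In the model of \cite{LZ}, with uniform waiting costs and a service rate no larger than the potential arrival rate, this gives two results: (i) for a fixed capacity and any bounded random valuation, advance selling weakly dominates, and strictly so if the distribution is continuous; (ii) for a fixed positive valuation and any nonconstant random capacity, spot selling strictly dominates. Proposition~\ref{prop:val} and Corollary~\ref{cor:tie} below contain Propositions 1 and 3 of \cite{LZ}, and Proposition~\ref{prop:cap} contains their Propositions 2 and 4. Their findings on simultaneous uncertainty and on welfare are numerical, and we do not address them.

\subsection*{Related Literature}

Two lines of research meet in the model. Equilibrium joining of queues originates with \cite{Naor} and, for unobservable queues, with \cite{EH}; see \cite{HH} for a survey. The profit from selling to buyers who do not yet know their valuations is studied in \cite{XS}.

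The comparison is also an instance of the choice between prices and quantities \cite{Weitzman}: spot selling holds the price fixed across states, and advance selling holds the number of tickets fixed. Klemperer and Meyer \cite{KM} relate a firm's choice between these instruments to the type of demand shock and the curvature of demand. Padmanabhan, Tsetlin and Van Zandt \cite{PTV} find that uncertainty about valuations favors setting quantity, while uncertainty about market size favors setting price. Capacity plays the role of market size here, so the economic explanation belongs to this literature.

The closest proofs are those of \cite{LZ}. They apply Jensen's inequality in the two-point cases where both states generate revenue, and they bound spot revenue by a specially chosen tangent line for continuous valuations. Replacing a set of states by its conditional mean is likewise a standard device. Our contribution is to use it so that a single inequality covers both sources of uncertainty, with no cases and no tangent line. We use no result from the papers above.

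\section{Model and Analysis}

We use the model of \cite{LZ}. Customers reach an unobservable M/M/1 queue at Poisson rate $\lambda$. They share a valuation $v$, and their waiting costs $c$ per unit time are uniform on $[0,1]$. The service rate satisfies $0<\mu\le\lambda$. If the types $c\le T$ join, type $T$ bears the expected waiting cost
\[
C(T,\mu):=\frac{T}{\mu-\lambda T},
\]
which we read as $+\infty$ when $\lambda T\ge\mu$. At a price $p<v$, the equilibrium cutoff solves
\begin{equation}\label{eq:ind}
p+C(T,\mu)=v .
\end{equation}
With $x^+:=\max\{x,0\}$, the cutoff at any price $p\ge0$ is therefore
\[
\tau(p,v,\mu):=\frac{\mu\,(v-p)^+}{1+\lambda(v-p)^+}<1 .
\]

Now let the state $(v,\mu)$ be random, with $v$ bounded, nonnegative and not almost surely zero. The seller fixes the price before the state is drawn.

\paragraph{Spot Selling.} Customers see the state and then buy, so a price $p$ earns
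\[
R_s(p)=\E\,r_s(p,v,\mu),\qquad r_s(p,v,\mu):=\lambda p\,\tau(p,v,\mu).
\]

\paragraph{Advance Selling.} The types $c\le T$ buy before the state is drawn. Afterwards the price is sunk, and ticket holders join up to the cutoff $\min\{T,\tau(0,v,\mu)\}$. Type $T$ thus receives $v-C(T,\mu)$ if this is nonnegative, and otherwise balks and receives zero. The price that makes this type indifferent is $\E(v-C(T,\mu))^+$, so the cutoff $T\in[0,1]$ earns
\[
R_a(T)=\E\,r_a(T,v,\mu),\qquad r_a(T,v,\mu):=\lambda T\,(v-C(T,\mu))^+ .
\]

These formulas specialize to the two-point and continuous revenue functions of \cite{LZ}. By bounded convergence, $R_s$ and $R_a$ are continuous, and $R_s$ vanishes at large prices. Hence they attain maxima $R_s^*$ and $R_a^*$. Both maxima are positive, as a small $p>0$ or $T>0$ shows. In any single state, the two strategies can copy each other:
\begin{equation}\label{eq:copy}
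r_s(p,v,\mu)=\lambda pT=r_a(T,v,\mu)\qquad\text{whenever $p,T>0$ satisfy (\ref{eq:ind}).}
\end{equation}

\begin{lemma}\label{lem}
Let $X$ be a bounded random variable and $I$ an interval such that the event $A=\{X\in I\}$ has positive probability. Let $f$ be a bounded function that is strictly concave on $I$ and zero outside $I$. Put $m=\E[X\mid A]\in I$. Then every affine function $\ell$ with $\ell(m)=f(m)$ satisfies
\[
\E f(X)\le \E[\ell(X)^+].
\]
Equality requires that, almost surely, $X=m$ on $A$ and $\ell(X)\le0$ off $A$.
\end{lemma}

\begin{proof}
By Jensen's inequality conditional on $A$,
\[
\E f(X)\;\le\;\Prob(A)f(m)\;=\;\Prob(A)\,\ell(m)\;=\;\E[\ell(X)\mathbf 1_A]\;\le\;\E[\ell(X)^+].
\]
The first inequality is strict unless $X=m$ almost surely on $A$. The last is strict unless $\ell(X)\le 0$ almost surely off $A$.
\end{proof}

\subsection{Uncertain Valuation}

\begin{prop}\label{prop:val}
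Let $\mu\in(0,\lambda]$ be fixed, and let $v\ge0$ be bounded and not almost surely zero. Then $R_s^*\le R_a^*$. If equality holds, then for every optimal spot price $p$, the valuation is almost surely constant on $\{v>p\}$. In particular, $R_s^*<R_a^*$ when $v$ has a continuous distribution.
\end{prop}

\begin{proof}
Take an optimal spot price $p$. Since $R_s^*>0$, we have $p>0$ and $\Prob(v>p)>0$. The function $f(x)=r_s(p,x,\mu)$ vanishes outside $I=(p,\infty)$. On $I$ it equals $p\mu-p\mu/(1+\lambda(x-p))$, which is strictly concave. Let
\[
m=\E[v\mid v>p],\qquad T=\tau(p,m,\mu),\qquad \ell(x)=\lambda T\,(x-C(T,\mu)).
\]
By (\ref{eq:copy}), $\ell(m)=f(m)$. Lemma~\ref{lem} gives
\[
R_s^*=\E f(v)\le\E[\ell(v)^+]=R_a(T)\le R_a^*,
\]
and equality forces $v=m$ almost surely on $\{v>p\}$.
\end{proof}

For two-point distributions, \cite{LZ} express the equality condition through a price and a threshold probability. It remains to translate our condition into these terms. Let $v=v_h$ with probability $\alpha$ and $v=v_l$ otherwise, where $v_h>v_l>0$.

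The price is $p^*(v_h)$, the maximizer of the strictly concave function $r_s(\cdot,v_h,\mu)$ on $[0,v_h]$. The threshold is the probability $\hat\alpha$ beyond which the spot seller abandons the low state: some optimal spot price lies in $[0,v_l]$ exactly when $\alpha\le\hat\alpha$. Such an $\hat\alpha\in(0,1]$ exists because
\[
R_s(p)/\alpha=r_s(p,v_h,\mu)+(1/\alpha-1)\,r_s(p,v_l,\mu)
\]
does not depend on $\alpha$ for $p\ge v_l$, while its maximum over $[0,v_l]$ is continuous and nonincreasing in $\alpha$ and tends to infinity as $\alpha\downarrow0$.

\begin{cor}\label{cor:tie}
For this two-point valuation with $0<\alpha<1$, the equality $R_s^*=R_a^*$ holds only if $p^*(v_h)>v_l$ and $\alpha>\hat\alpha$.
\end{cor}

\begin{proof}
Suppose equality holds, and let $p$ be any optimal spot price. Proposition~\ref{prop:val} gives $p\ge v_l$. Also $p\ne v_l$, since the slope of $R_s$ jumps upward at $v_l$, by $(1-\alpha)\lambda\mu v_l$. Every optimal price therefore exceeds $v_l$, which means $\alpha>\hat\alpha$. On $(v_l,v_h)$ we have $R_s=\alpha\,r_s(\cdot,v_h,\mu)$, so $p^*(v_h)=p>v_l$.
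\end{proof}

\subsection{Uncertain Capacity}\label{sec:cap}

The two strategies now exchange roles.

\begin{prop}\label{prop:cap}
Let $v>0$ be fixed, and let $\mu$ have any distribution on $(0,\lambda]$. Then $R_a^*\le R_s^*$, and the inequality is strict unless $\mu$ is almost surely constant.
\end{prop}

\begin{proof}
Take an optimal advance cutoff $T$, and let $I=(\lambda T+T/v,\infty)$. The function $f(x)=r_a(T,v,x)$ vanishes outside $I$. Since $R_a^*>0$, we have $T>0$ and $\Prob(\mu\in I)>0$. On $I$, $f$ equals $\lambda Tv-\lambda T^2/(x-\lambda T)$, which is strictly concave. Let
\[
m=\E[\mu\mid\mu\in I],\qquad p=v-C(T,m)\in(0,v),\qquad \ell(x)=\frac{\lambda p\,(v-p)}{1+\lambda(v-p)}\,x .
\]
By (\ref{eq:copy}), $\ell(m)=f(m)$. Lemma~\ref{lem} gives
\[
R_a^*=\E f(\mu)\le\E[\ell(\mu)^+]=R_s(p)\le R_s^*.
\]
Because $\ell(\mu)>0$ in every state, equality forces $\mu\in I$, and then $\mu=m$, almost surely.
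\end{proof}

\textbf{Remark:} The conditioning is needed. The argument for Proposition 4 in \cite{LZ} applies Jensen's inequality over the states without balking, but does not divide by their probability. It deduces that the optimal advance price and cutoff satisfy $p_a^*\le v-C(T^*,\E\mu)$, and this can fail. Take $\lambda=1$ and $v=3$, and let $\mu=1$ with probability $0.6$ and $\mu=0.05$ otherwise. Then $T^*=1/2$ and $p_a^*=1.2$, whereas $v-C(T^*,\E\mu)=3-25/6<0$. The failure persists for continuous distributions concentrated near these two points. Proposition~\ref{prop:cap} shows that the conclusion of \cite{LZ} is nevertheless correct.

\section{Robustness Check under Other Cost and Service Distributions}

The proof of the theorem is complete. Since it used only the curvature of the revenue functions, it also applies to two variants of the model. In each, $T$ is the fraction of customers who join or hold tickets, and $C(T,\mu)$ is the marginal customer's expected waiting cost. The cutoff $\tau$ still solves (\ref{eq:ind}) for $p<v$, and $r_s$ and $r_a$ are defined from $\tau$ and $C$ as before.

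\begin{prop}
(a) Proposition~\ref{prop:val} holds in the M/M/1 queue whenever the waiting-cost distribution $G$ has a nonincreasing density on $[0,\infty)$. (b) With uniform waiting costs, Propositions~\ref{prop:val} and~\ref{prop:cap} hold in the first-come first-served M/G/1 queue with service times distributed as $S/\mu$, where $S$ has a fixed distribution with $\E S=1$ and $\E S^2<\infty$.
\end{prop}

\begin{proof}
(a) Here $C(T,\mu)=G^{-1}(T)/(\mu-\lambda T)$ is a product of two nonnegative, strictly increasing, convex functions of $T\in[0,\mu/\lambda)$. It is thus strictly convex and increases from $0$ to $\infty$. Its inverse is strictly concave, so $r_s$ is strictly concave in $v>p$. The proof of Proposition~\ref{prop:val} applies.

(b) By the Pollaczek--Khinchine formula, the mean sojourn time is $1/\mu+\lambda T\,\E S^2/(2\mu(\mu-\lambda T))$. Hence $C(T,\mu)=d(T/\mu)$, where
\[
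d(z)=z+\frac{\lambda z^2\,\E S^2}{2(1-\lambda z)}
\]
is strictly convex and increases from $0$ to $\infty$ on $[0,1/\lambda)$. It follows that $r_s=\lambda p\mu\,d^{-1}((v-p)^+)$ is strictly concave in $v>p$ and linear in $\mu$. For $T>0$, $r_a$ is strictly concave in $\mu$ on $I=(T/d^{-1}(v),\infty)$ and zero elsewhere. Both proofs apply, the second with this $I$ and with $\ell(x)=r_s(p,v,x)$.
\end{proof}

\section{Conclusion}

The two rankings of \cite{LZ} have a common cause. When one parameter is uncertain, the strategy whose revenue is affine in that parameter can copy its rival at the mean of the rival's revenue-generating states, and it earns at least as much by doing so. The affine strategy is advance selling for the valuation and spot selling for the capacity. When both parameters are random, neither revenue is affine in the state, and the argument gives no ranking. An analytical description of the boundary that \cite{LZ} observe numerically in that case would be a natural next step.

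\end{document}
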